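\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tad}{t_{\mathrm{ad}}}
\allowdisplaybreaks

\begin{document}

\title{Nearly Tight Bounds for Adaptive Group Testing\\
under the General Inhibitor Complex Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the general inhibitor complex model, one must identify up to $d$ defective complexes of size at most $r$ among $n$ items, while up to $h$ inhibitors may turn any pool containing one of them negative.
For fixed $r$ and large $n$, inclusively disjunct matrices do this nonadaptively with $O(\max\{d,h\}^{r+1}\log n)$ tests.
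We ask how much of this cost remains when the pools may be chosen adaptively.
For fixed $r\ge2$, all $d,h\ge1$, and $n$ at least a constant multiple of $d+h^2$, we determine the optimal number of tests of a deterministic algorithm up to a factor $O(\log(2dh))$, assuming that inhibitors are the only source of error.
Up to a factor $O(\log n)$, it is $h^{r+1}+d^{(r-1)/k}h^2+d^{r/k}h^{1-1/k}$, where $k=r$ if all defectives have size exactly $r$ and $k=2$ if their sizes may vary.
Thus inclusively disjunct matrices are nearly optimal even among adaptive schemes when $d=O(h)$, whereas an adaptive scheme can handle $h^k$ defectives with $O(h^{r+1}\log n)$ tests.
In the last of the three regimes, we obtain the exact order of magnitude when $d$ and $n$ are fixed powers of $h$.
\end{abstract}

\section{Introduction}
Group testing locates a few defective members of a large population by examining pools of items~\cite{Dor43,DH06}.
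Two extensions of the basic problem come from molecular biology.
In the first, a positive reaction is caused by a set of items, called a \emph{complex}~\cite{Tor99}.
In the second, \emph{inhibitors} can conceal a positive reaction~\cite{FKKM97}.
The \emph{general inhibitor complex model}~\cite{CCH11} includes both features and makes no assumption about when an inhibitor acts.

Chang, Chen, and Fu~\cite{CCF10} showed that disjunct matrices with an extra property called inclusiveness give nonadaptive schemes for this model that are easy to decode.
Mizunuma and Fujiwara~\cite{MF26} recently determined the rate of these \emph{inclusively disjunct matrices} up to a logarithmic factor.
With at most $d$ defectives, at most $h$ inhibitors, and complexes of size at most $r$, their matrices have $O(\max\{d,h\}^{r+1}\log n)$ rows when the number $n$ of items is large.
In this bound, a defective and an inhibitor are equally expensive.

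There is a reason to doubt that this symmetry survives when pools may depend on earlier outcomes.
A defective can be found and then kept out of later pools, whereas a general inhibitor need never reveal itself.
One might therefore expect the adaptive cost to be a sum of two unrelated terms: about $h^{r+1}\log n$ for the inhibitors, and the usual adaptive cost of finding $d$ defectives.

In this work, we determine the adaptive cost up to a logarithmic factor and show that it is not such a sum.
We consider deterministic algorithms, fixed $r\ge2$, and tests with no errors other than those caused by inhibitors.
Put $k=r$ if the defectives can be arbitrary $r$-sets, and $k=2$ if they can be arbitrary nonempty sets of size at most $r$.
For $d,h\ge1$ and $n$ at least a constant multiple of $d+h^2$, the optimal number of tests is, up to a factor $O(\log n)$,
\begin{equation}
\label{eq:regimes}
\begin{cases}
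h^{r+1} & \text{if } d\le h^k,\\
d^{(r-1)/k}h^2 & \text{if } h^k\le d\le h^{k+1},\\
d^{r/k}h^{1-1/k} & \text{if } h^{k+1}\le d.
\end{cases}
\end{equation}
For defective pairs, for example, the three values are $h^3$, $\sqrt d\,h^2$, and $d\sqrt h$.
The precise bounds in Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor $O(\log(2dh))$, which does not depend on $n$.

The two mixed terms arise because known defectives restrict the pools that can be used to rule out a further, masked defective.
Our algorithm rests on random pools that avoid all known defectives and cover all but a few of the remaining complexes with nearly the best possible probability.
It also has to cope with binary searches that an inhibitor interrupts.
We arrange that the tests lost in such a search are repaid by information about the inhibitors.

Section~\ref{sec:model} defines the model and reviews known results.
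We prove the lower bound in Section~\ref{sec:lower}, construct the random pools in Section~\ref{sec:pools}, and turn them into a deterministic algorithm in Section~\ref{sec:upper}.
Section~\ref{sec:remarks} discusses what remains open.

\section{The general inhibitor complex model}
\label{sec:model}
Throughout, $r\ge2$ is fixed, $d$ and $h$ are positive integers, and logarithms are to base $2$.
Implied constants depend only on $r$ unless stated otherwise.

A \emph{complex} is a nonempty subset of $[n]\coloneqq\{1,\dots,n\}$ of size at most $r$.
We treat two cases together.
In the \emph{uniform case}, the \emph{admissible} complexes are the $r$-sets, and $k\coloneqq r$.
In the \emph{mixed case}, all complexes are admissible, and $k\coloneqq2$.

An \emph{instance} consists of a family $\cD$ of at most $d$ admissible complexes, called \emph{defectives}, and a family $\cH$ of at most $h$ complexes, called \emph{inhibitors}.
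We require that no defective contain another defective or an inhibitor, since such a defective might be impossible to detect.
The test on a pool $P\subseteq[n]$ is negative if $P$ contains no defective, and positive if $P$ contains a defective and no inhibitor.
Otherwise, its outcome is arbitrary.
Let $\tad(n,d,h)$ be the least worst-case number of tests of a deterministic adaptive algorithm that always outputs $\cD$.
The inhibitors need not be identified.
For a family $G$ of complexes, a set is \emph{$G$-free} if it contains no member of $G$.

A nonadaptive scheme is a binary matrix whose rows are the pools.
It is \emph{$(d,r;z]$-disjunct} if, for all disjoint $A,B\subseteq[n]$ with $|A|=d$ and $|B|=r$, at least $z$ pools contain $B$ and miss $A$.
It is \emph{$(h,r;y]$-inclusive} if, for all disjoint $A,B$ with $|A|=h$ and $|B|=r$, at most $y$ pools contain $B$ and meet $A$.
A matrix with both properties and $z-y\ge1$ is \emph{$(d,h,r;1]$-inclusively disjunct}.
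Put $D\coloneqq\max\{d,h\}$.
For $n$ large in terms of $d$ and $h$, the least number of rows of such a matrix is
\begin{equation}
\label{eq:nonadaptive}
\Omega\left(\frac{D^{r+1}\log n}{\log(2D)}\right)
\quad\text{and}\quad O(D^{r+1}\log n).
\end{equation}
The upper bound is from~\cite{MF26}, and the lower bound follows from~\cite{CCF10,SW04}.

Adaptive algorithms have been studied for complexes and for inhibitors separately.
Without inhibitors, the problem is known as learning a hidden hypergraph.
Angluin and Chen~\cite{AC06,AC08} gave an $O(d\log n)$ algorithm for graphs, a randomized algorithm with $d\,(\log n)^{O(1)}$ tests in the uniform case, and the lower bound $\Omega(d^{r/2})$ in the mixed case.
In the mixed case, Abasi, Bshouty, and Mazzawi~\cite{ABM14} gave a deterministic algorithm with $O(d^{r/2+3/2}+d\log n)$ tests, and D'yachkov, Vorobyev, Polyanskii, and Shchukin~\cite{DVPS16} showed that $(1+o(1))rd\log n$ tests are optimal for fixed $d$.
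For single items and inhibitors that always act, multistage algorithms and their relation to disjunct matrices were studied in~\cite{FKKM97,DV98,DGV05}.

For the general inhibitor complex model with $r\ge2$, we know of no adaptive algorithm that improves on the upper bound in~\eqref{eq:nonadaptive}.
This leaves two questions.
For which $d$ and $h$ can adaptivity beat inclusively disjunct matrices, and by how much?

Our proofs use one external result, the classical bound on disjunct matrices~\cite{DR82,Rus94,Fur96}.

\begin{lem}
\label{lem:cff}
For $u\ge1$ and $N\ge4u^2$, a $(u,1;1]$-disjunct matrix with $N$ columns has $\Omega(u^2\log N/\log(2u))$ rows.
\end{lem}

In this form, the lemma follows from F\"uredi's inequality~\cite{Fur96}, which states that a matrix with $t$ rows satisfies $N\le u+\binom tj$ for $j=\lceil(t-u)/\binom{u+1}2\rceil$.

To state our results, define
\begin{equation*}
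L\coloneqq h^{r+1}+d^{(r-1)/k}h^2,\qquad M\coloneqq d^{r/k}h^{1-1/k}.
\end{equation*}

\section{Lower bound}
\label{sec:lower}
In this section, we prove the following theorem.

\begin{thm}
\label{thm:lower}
There is a constant $c_0\ge1$ depending only on $r$ such that, in both cases and for all $d,h\ge1$ and $n\ge c_0(d+h^2)$,
\begin{equation*}
\tad(n,d,h)=\Omega\left(M+d\log n+\frac{L\log n}{\log(2h)}\right).
\end{equation*}
\end{thm}

An algorithm that has found a family $G$ of defectives must still rule out one more.
The next lemma shows that its negative pools then form a disjunct matrix relative to $G$.

\begin{lem}
\label{lem:certificate}
Let $G$ be a family of at most $d-1$ admissible complexes, none containing another.
There is a family $\cP$ of at most $\tad(n,d,h)$ $G$-free sets with the following property.
For every $G$-free $r$-set $B$ and every $A\subseteq[n]\setminus B$ with $|A|\le h$, some member of $\cP$ contains $B$ and misses $A$.
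\end{lem}

\begin{IEEEproof}
Run an optimal algorithm with $\cD=G$ and no inhibitors, and let $\cP$ consist of the negative pools.
Suppose that the property fails for $B$ and $A$.
Fix $v\in B$, and let $\cH$ consist of those sets $(B\setminus\{v\})\cup\{a\}$, $a\in A$, that are $G$-free.
These are $r$-sets outside $G\cup\{B\}$, so $(G\cup\{B\},\cH)$ is an instance.

A pool in $\cP$ that contains $B$ meets $A$ and is $G$-free, so it contains a member of $\cH$.
Every positive pool contains a member of $G$.
Hence all the observed outcomes are also legal in the new instance, on which the algorithm would wrongly output $G$.
\end{IEEEproof}

We apply the lemma to disjoint unions of complete hypergraphs, as in Tur\'an's construction.
Unions of complete graphs also underlie the inhibitor-free bound of Angluin and Chen.
For the term $M$, we let the number of components grow with $h$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
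Write $t\coloneqq\tad(n,d,h)$, and take $c_0$ sufficiently large.
There are at least $(\binom nr/d)^d\ge n^d$ families of $d$ $r$-sets, so $t\ge d\log n$.

For an integer $1\le a\le r+h$, let $b$ be the largest integer with $a\binom bk\le d-1$.
Then $b\ge k-1\ge1$, and $a(2b)^k\ge a\binom{b+1}k\ge d$ gives
\begin{equation}
\label{eq:b}
b\ge\tfrac12(d/a)^{1/k}.
\end{equation}
Since $b\le k+\binom bk$, we also have $ab\le ak+d\le n/2$.
Choose $a$ disjoint \emph{groups} of $b$ items, and let $G_a$ consist of all $k$-sets contained in a group.
Lemma~\ref{lem:certificate} applies to $G_a$, and a $G_a$-free set has at most $k-1$ items in each group.

\emph{The term $M$.}
Take $a=\max\{r,\lfloor h^{1/r}\rfloor\}$, and let $\cP$ be the family given by the lemma for $G_a$.
Let $\mathcal B$ consist of the $r$-sets whose items lie in $r$ different groups.
They are $G_a$-free, and by~\eqref{eq:b},
\begin{equation*}
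|\mathcal B|=\binom ar b^r=\Omega\bigl(a^{r(1-1/k)}d^{r/k}\bigr)=\Omega(M).
\end{equation*}
Each $B\in\mathcal B\setminus\cP$ is contained in more than $h$ members of $\cP$.
Otherwise, we could contradict the lemma by forming $A$ from one item of $P\setminus B$ for each such member $P$.
On the other hand, a member of $\cP$ contains at most $(ka)^r=O(h)$ members of $\mathcal B$.
Double counting gives $|\mathcal B|\le t+t\cdot O(h)/h$, so $t=\Omega(M)$.

\emph{The term $L$.}
Put $u\coloneqq\lceil h/2\rceil$.
We choose a family $G$, a set $V_0$ containing all its members, a family $\mathcal K$ of $G$-free $(r-1)$-subsets of $V_0$, and sets $A_K\subseteq V_0\setminus K$ for $K\in\mathcal K$, in one of three ways.
\begin{enumerate}
\item In either case, take $G=\emptyset$ and $|V_0|=r-1+h-u$. Let $\mathcal K$ consist of all $(r-1)$-subsets of $V_0$, and put $A_K=V_0\setminus K$. Then $|\mathcal K|=\Omega(h^{r-1})$.
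\item In the uniform case, take $G=G_1$, and let $V_0$ be its group. Let $\mathcal K$ consist of all $(r-1)$-subsets of $V_0$, and put $A_K=\emptyset$. Then $|\mathcal K|=\Omega(d^{(r-1)/r})$.
\item In the mixed case, take $G=G_{r-1}$, and let $V_0$ be the union of its groups. Let $\mathcal K$ consist of the sets with one item from each group, and put $A_K=\emptyset$. Then $|\mathcal K|=\Omega(d^{(r-1)/2})$.
\end{enumerate}
For each choice, $|V_0|\le n/2$ and $|A_K|\le h-u$.
Moreover, a $G$-free set that contains $K$ and misses $A_K$ meets $V_0$ exactly in $K$.

Let $\cP$ be given by Lemma~\ref{lem:certificate}, and put $\cP_K\coloneqq\{P\in\cP:P\cap V_0=K\}$.
Take an item $v\notin V_0$ and a $u$-set $A$ disjoint from $V_0\cup\{v\}$.
Applying the lemma to $K\cup\{v\}$ and $A_K\cup A$ yields a member of $\cP_K$ that contains $v$ and misses $A$.
Thus $\cP_K$ is $(u,1;1]$-disjunct on $[n]\setminus V_0$.
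The families $\cP_K$ are disjoint, so Lemma~\ref{lem:cff} gives $t=\Omega(|\mathcal K|h^2\log n/\log(2h))$.
The first choice, together with the second or third, gives $t=\Omega(L\log n/\log(2h))$.
\end{IEEEproof}

\section{Random pools avoiding known defectives}
\label{sec:pools}
Here, we construct the pools used by our algorithm.
They must contain no known defective, and they must be sparse enough to have a good chance of avoiding the inhibitors.

Fix a ground set $V\subseteq[n]$ and a real number $m\ge1$.
We say that a random set $P\subseteq V$ \emph{covers} a complex $B$ \emph{with weight $q$} if there is an event $E$ of probability at least $q$ on which $B\subseteq P$, and such that
\begin{equation}
\label{eq:spread}
\Pr[v\in P\mid E]\le\frac1{8rm}\quad\text{for all }v\in V\setminus B.
\end{equation}
The parameter $s$ in the next lemma trades the weight against the number of exceptional complexes, which will be tested one at a time.

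\begin{lem}
\label{lem:cover}
There is a constant $c\in(0,1]$ depending only on $r$ such that the following holds.
Let $m,s\ge1$, and put $\lambda\coloneqq\max\{m,d^{1/k}\}$,
\begin{equation*}
q_1\coloneqq\frac c{m\lambda^{r-1}},\qquad
q_2\coloneqq\frac c{m\lambda^{r-1}+\lambda^r/s}.
\end{equation*}
To every family $G$ of at most $d$ admissible complexes in $V$, one can assign a random $G$-free set $P\subseteq V$ and a family $\cX(G)$ of $r$-subsets of $V$ with these properties.
\begin{enumerate}
\item[(a)] $P$ covers with weight $q_1$ every $G$-free admissible complex $B\subseteq V$ with $B\not\subseteq\bigcup G$.
\item[(b)] $P$ covers with weight $q_2$ every $G$-free admissible complex $B\subseteq V$ with $B\notin\cX(G)$.
\item[(c)] For every chain $G^0\subseteq G^1\subseteq\dots\subseteq G^l$ of such families, $|\bigcup_i\cX(G^i)|=O(\lambda^rs^{k-1})$.
\end{enumerate}
\end{lem}

Sampling a set and deleting items to make it $G$-free is a standard method for clique coverings~\cite{Alo86}; see~\cite{RS22} for the hypergraph problem.
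Adding a fixed set of large degree to a random set is due to Angluin and Chen~\cite{AC06}, and separating the items at degree about $\sqrt d$ is due to Abasi, Bshouty, and Mazzawi~\cite{ABM14}.
What we add is the combination of~\eqref{eq:spread} with the trade-off between (b) and (c).

Let $\deg(J)$ be the number of members of $G$ containing $J$, write $\deg(v)$ for $\deg(\{v\})$, and put $\gamma\coloneqq2^{-r-2}r^{-2}$.
In both cases, we draw a small \emph{kernel} $K$ and mark some items at random.
Let $Q$ consist of $K$ and the marked items.
Each item of $Q$ receives a \emph{rank}, which is $\infty$ on $K$.
Simultaneously for all $e\in G$ with $e\subseteq Q$, we remove the items of $e$ whose rank is smallest within $e$.
The remaining set $P$ is $G$-free.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cover} in the mixed case]
Form $K$ from $r$ independent draws.
Each draw returns the item $v$ with probability $\deg(v)/(2rd)$, and returns nothing with the remaining probability, which is at least $1/2$.
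Put $\mu(v)\coloneqq\max\{m,\deg(v)\}$, and mark each $v$ independently with probability $\gamma/\mu(v)$.
A marked item $v\notin K$ has rank $\mu(v)$.

Let $B$ be a $G$-free complex, and put $K_B\coloneqq\{v\in B:\deg(v)>\lambda\}$.
Let $E_0$ be the event that $K=K_B$ and all items of $B\setminus K_B$ are marked.
Since $d\le\lambda^2$, we have $\deg(v)/d\ge1/\lambda$ for $v\in K_B$.
Hence
\begin{equation}
\label{eq:mixed}
\Pr[E_0]=\Omega\left(\prod_{v\in B}\frac1{\min\{\lambda,\mu(v)\}}\right).
\end{equation}

Condition on $E_0$.
For $v\in B$ and $e\in G$ containing $v$, fix an item $u\in e\setminus B$.
The set $e$ can cause the removal of $v$ only if $u$ is marked and $\mu(u)\ge\mu(v)$.
This has probability at most $\gamma/\mu(v)$.
By the union bound, some item of $B$ is removed with probability at most $r\gamma\le1/2$.
Thus $E\coloneqq E_0\cap\{B\subseteq P\}$ has probability at least $\Pr[E_0]/2$.
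For $v\notin B$, it follows that $\Pr[v\in P\mid E]\le2\gamma/m$, which gives~\eqref{eq:spread}.

If $|B|<r$ or some item of $B$ has degree at most $m$, then~\eqref{eq:mixed} is $\Omega(1/(m\lambda^{r-1}))$.
This includes (a).
Otherwise,~\eqref{eq:mixed} is $\Omega(1/\prod_{v\in B}\deg(v))$.
So (b) holds if $\cX(G)$ consists of the $r$-sets $B$ with $\prod_{v\in B}\deg(v)>\lambda^r/s$.
The sum of these products over all $r$-sets is at most $(rd)^r\le r^r\lambda^{2r}$, and hence $|\cX(G)|\le r^r\lambda^rs$.
Since $\cX(G)$ increases with $G$, (c) follows.
\end{IEEEproof}

In the uniform case, we need the degrees of sets of every size below $r$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cover} in the uniform case]
Put $\mu(\emptyset)\coloneqq\lambda$ and
\begin{equation*}
\mu(J)\coloneqq\max\{m,\deg(J)^{1/(r-|J|)}\}\quad\text{for }0<|J|<r.
\end{equation*}
Then $\deg(J)\le\mu(J)^{r-|J|}$ whenever $|J|<r$.

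\emph{The pool.}
Let $K$ equal each set $J$ with $0<|J|<r$ with probability $\deg(J)/(2^{r+1}d)$.
With the remaining probability, which is at least $1/2$, let $K=\emptyset$.
Independently, draw independent variables $\xi_1,\dots,\xi_r$ with $\Pr[\xi_j=\infty]=1/2$ and
\begin{equation*}
\Pr[\xi_j=i]=\tfrac12(1-2^{-1/r})2^{-i/r}\quad\text{for }i=0,1,\dots.
\end{equation*}
Put $\mu_j(v)\coloneqq\max\{\mu(\{v\}),2^{-\xi_j}\mu(K)\}$.
Independently for all $v\in V$ and $j\in[r]$, give $v$ the mark $j$ with probability $\gamma/\mu_j(v)$.
The rank of a marked item $v\notin K$ is the largest $\mu_j(v)$ among its marks $j$.
All ranks are at least $m$.
Given $K$ and the $\xi_j$, the items outside $K$ behave independently, and each lies in $Q$ with rank at least $y$ with probability at most $r\gamma/y$.

\emph{Covering an $r$-set.}
For an $r$-set $B$ and $v\in B$, define
\begin{equation*}
\Lambda\coloneqq\max_{J\subsetneq B}\mu(J),\qquad
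\ell(v)\coloneqq\max_{J:\,v\in J\subsetneq B}\mu(J).
\end{equation*}
Then $\Lambda\ge\lambda$ and $m\le\ell(v)\le\Lambda$.
Choose $K_B\subsetneq B$ with $\mu(K_B)=\Lambda$, taking $K_B=\emptyset$ if $\Lambda=\lambda$.
If $K_B\ne\emptyset$, then $\Lambda>m$, so $\deg(K_B)=\Lambda^{r-|K_B|}$.
As $d\le\lambda^r$, in either event we have
\begin{equation}
\label{eq:kernel}
\Pr[K=K_B]=\Omega(\Lambda^{r-|K_B|}/\lambda^r).
\end{equation}
Call $v\in B$ \emph{simple} if $\ell(v)=\mu(\{v\})$, and define
\begin{equation*}
f(v)\coloneqq
\begin{cases}
\Lambda/\ell(v)&\text{if $v$ is simple},\\
(\Lambda/\ell(v))^{1-1/r}&\text{otherwise}.
\end{cases}
\end{equation*}
Note that $f\ge1$ on $B$ and $f=1$ on $K_B$.

Suppose that $B\notin G$, and list $B\setminus K_B$ as $v_1,\dots,v_u$.
Let $E_0$ be the event that $K=K_B$ and, for each $j\le u$, the item $v_j$ has the mark $j$ and
\begin{equation*}
\xi_j=
\begin{cases}
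\infty&\text{if $v_j$ is simple},\\
\lfloor\log(\Lambda/\ell(v_j))\rfloor&\text{otherwise}.
\end{cases}
\end{equation*}
These values of $K$ and $\xi_j$ give $\ell(v_j)\le\mu_j(v_j)\le2\ell(v_j)$.
Given $K=K_B$, the requirements for different $j$ are independent, and the $j$th has probability $\Omega(f(v_j)/\Lambda)$.
By~\eqref{eq:kernel},
\begin{equation}
\label{eq:uniform}
\Pr[E_0]=\Omega\left(\lambda^{-r}\prod_{v\in B}f(v)\right).
\end{equation}

On $E_0$, every $v\in B$ has rank at least $\ell(v)$.
Suppose that $e\in G$ causes the removal of $v\in B$, and put $J=e\cap B$.
Then $v\in J\subsetneq B$, and all $r-|J|$ items of $e\setminus B$ lie in $Q$ with rank at least $\ell(v)\ge\mu(J)$.
Given $E_0$, the probability that some item of $B$ is removed is therefore at most
\begin{equation*}
\sum_{\emptyset\ne J\subsetneq B}\deg(J)\left(\frac{r\gamma}{\mu(J)}\right)^{r-|J|}\le2^rr\gamma\le\frac12.
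\end{equation*}
Thus $E\coloneqq E_0\cap\{B\subseteq P\}$ has probability at least $\Pr[E_0]/2$.
For $v\notin B$, we get $\Pr[v\in P\mid E]\le2r\gamma/m$, which gives~\eqref{eq:spread}.

If $\ell(v)=m$ for some $v\in B$, then $v$ is simple and $f(v)\ge\lambda/m$, so~\eqref{eq:uniform} is $\Omega(1/(m\lambda^{r-1}))$.
This includes (a).
Property (b) follows if we let $\cX(G)$ consist of the $r$-sets $B$ such that
\begin{equation}
\label{eq:exceptional}
\ell(v)>m\text{ for all }v\in B\quad\text{and}\quad\prod_{v\in B}f(v)<s.
\end{equation}

\emph{Counting the exceptional sets.}
Order the members of $G^l$ so that every $G^i$ is an initial segment.
For each $B\in\bigcup_i\cX(G^i)$, fix one $i$ with $B\in\cX(G^i)$, and compute all degrees and all quantities attached to $B$ in this $G^i$.
The \emph{type} of $B$ is $(K_B,y)$, where $y$ is the power of two with $\Lambda\le y<2\Lambda$.

For a type $(K,y)$, consider the following random process, which does not depend on $B$ or $i$.
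Start with $T=K$.
While $|T|<r$, choose uniformly a subset $I$ of $T$, then an integer $a\in[y^{r-|I|}]$, and then a subset $J$ of the $a$th member of $G^l$ containing $I$.
Replace $T$ by $T\cup J$.
Abort if that member does not exist or if $T$ does not grow.

We bound from below the probability that the process ends with a given set $B$ of this type.
Suppose that $T\subsetneq B$.
Fix $v\in B\setminus T$ and a set $J$ with $v\in J\subsetneq B$ and $\mu(J)=\ell(v)$, taking $J=\{v\}$ if $v$ is simple.
Since $\ell(v)>m$,
\begin{equation*}
\deg(J)=\ell(v)^{r-|J|}\ge\Lambda^{r-|J|}f(v)^{-(r-1)}.
\end{equation*}
Here the inequality is an equality if $v$ is simple.
Otherwise, it follows from $|J|\ge2$ and $(1-1/r)(r-1)\ge r-2$.

Put $I=J\cap T$.
Since $\deg(I)\le\Lambda^{r-|I|}\le y^{r-|I|}$, every member of $G^i$ containing $J$ is among the first $y^{r-|I|}$ members of $G^l$ containing $I$.
So the next step selects $J$ with probability at least
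\begin{equation*}
\frac{4^{-r}\deg(J)}{y^{r-|I|}}=\Omega\bigl(f(v)^{-(r-1)}y^{-|J\setminus T|}\bigr).
\end{equation*}
At most $r$ such steps, with distinct items $v$, lead to $B$.
By~\eqref{eq:exceptional} and $f\ge1$, the process ends with $B$ with probability $\Omega(s^{-(r-1)}y^{-(r-|K|)})$.
Hence there are $O(s^{r-1}y^{r-|K|})$ sets of type $(K,y)$.

At most one type with $K=\emptyset$ occurs, and it has $y<2\lambda$.
For $K\ne\emptyset$, the types that occur satisfy $y^{r-|K|}\le2^r\deg_{G^l}(K)$.
The sum of $y^{r-|K|}$ over these powers of two is thus $O(\deg_{G^l}(K))$.
Since $\sum_K\deg_{G^l}(K)\le2^rd\le2^r\lambda^r$, summing over all types proves (c).
\end{IEEEproof}

\section{Upper bound and deterministic algorithm}
\label{sec:upper}
We now show that Theorem~\ref{thm:lower} is nearly tight.

\begin{thm}
\label{thm:upper}
In both cases and for all $d,h\ge1$ and $n\ge c_0(d+h^2)$,
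\begin{equation*}
\tad(n,d,h)=O\bigl(M(\log(2d))^{1-1/k}+(d+L)\log n\bigr).
\end{equation*}
If in addition $h\ge\log d$ and $d\ge h^{k+1+\varepsilon}$ for a fixed $\varepsilon>0$, then
\begin{equation*}
\tad(n,d,h)=O\bigl(M+(d+L)\log n\bigr),
\end{equation*}
where the implied constant depends on $r$ and $\varepsilon$.
\end{thm}

We first explain how to search a positive pool.
A defective tested on its own is always positive.
Consequently, if we test all nonempty subsets of a set of size at most $r$, then the minimal positive ones are exactly the defectives it contains.
We call this \emph{inspecting} the set.
It takes $O(1)$ tests.

Without inhibitors, repeated splitting extracts a defective from a positive pool in $O(\log n)$ tests~\cite{AC06,ABM14}.
An inhibitor can make such a search fail just before its end.
With suitably weighted splitting, however, a late failure confines an item of an inhibitor to a set of very small weight.
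For a function $w$ on items, write $w(F)\coloneqq\sum_{v\in F}w(v)$.

\begin{lem}
\label{lem:search}
Let $|V|=N$ and $w\colon V\to[0,1]$.
Suppose that a pool $P\subseteq V$ with $w(P)\le r+1$ has tested positive.
There is a deterministic procedure that stops after $j$ rounds of $O(1)$ tests each, for some $1\le j=O(\log(2N))$, and returns either
\begin{enumerate}
\item a defective contained in $P$, or
\item a set $F\subseteq P$ with $w(F)\le2r(r+2)2^{-j}$ that meets some inhibitor contained in $P$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Put $\nu(v)\coloneqq w(v)+1/N$, so that $\nu(P)\le r+2$.
Define partitions $\Pi_0=\{P\},\Pi_1,\dots$ of $P$ as follows.
To obtain $\Pi_j$, split each nonsingleton block of $\Pi_{j-1}$ at a weighted median.
This gives a singleton and at most two other blocks, each of the latter having at most half of the $\nu$-weight.
Thus a nonsingleton block of $\Pi_j$ has $\nu$-weight at most $(r+2)2^{-j}$, and no such block exists once $2^j>(r+2)N$.

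Starting from $P_0=P$, we maintain a positive pool $P_j$ that is a union of at most $r$ blocks of $\Pi_j$.
In round $j$, test every union of at most $r$ blocks of $\Pi_j$ inside $P_{j-1}$.
There are at most $2^{3r}$ such unions.
If one is positive, call it $P_j$.
If moreover $|P_j|\le r$, inspect it and return a defective.
Unless the procedure stops earlier, this happens within $O(\log(2N))$ rounds.

If all tests in round $j$ are negative, return the union $F$ of the nonsingleton blocks of $\Pi_j$ inside $P_{j-1}$.
There are at most $2r$ of them, which gives the bound on $w(F)$.
The pool $P_{j-1}$ contains a defective $B$.
The union of the blocks of $\Pi_j$ meeting $B$ tested negative, so it contains an inhibitor $H$.
Since $H\not\subseteq B$, some item of $H\setminus B$ shares its block with an item of $B$, and this item lies in $F$.
\end{IEEEproof}

The algorithm greedily eliminates hypotheses, in the spirit of the halving method of exact learning~\cite{Lit88,Heg95}.
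A hypothesis is a pair $(B,S)$, which asserts that $B$ is an undiscovered defective and that $S$ is the set of items of $V$ belonging to inhibitors.
A pool $P$ \emph{isolates} $(B,S)$ if $B\subseteq P$ and $P\cap S\subseteq B$.

Fix a real number $g\ge1$, and put $m\coloneqq gh$ and $\eta\coloneqq1/\log(2g)\in(0,1]$.
For a nonempty set $U$ of pairs with $|S|\le rh$, define
\begin{equation*}
U_B\coloneqq\{S:(B,S)\in U\},\qquad\Phi\coloneqq\sum_B|U_B|^\eta.
\end{equation*}
The numbers $\pi(B,S)\coloneqq|U_B|^{\eta-1}/\Phi$ form a probability distribution on $U$.
Let $w(v)$ be the $\pi$-probability that $v\in S$.
Then $w(v)\le1$ and $w(V)\le rh$.
The first bound of Theorem~\ref{thm:upper} uses only $g=1$, for which $\Phi=|U|$ and $\pi$ is uniform.

\begin{lem}
\label{lem:greedy}
Suppose that a random $G$-free set covers with weight $q>0$ every $B$ with $U_B\ne\emptyset$.
Then there is a $G$-free pool $P\subseteq V$ with $w(P)\le r+1$ such that deleting the pairs isolated by $P$ multiplies $\Phi$ by at most $1-q/4$.
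\end{lem}

\begin{IEEEproof}
Let $P$ be the random set, and let $\delta_B$ be the fraction of sets $S\in U_B$ for which $P$ does not isolate $(B,S)$.
Condition on the event $E$ associated with $B$.
By~\eqref{eq:spread}, the expectations of $\delta_B$ and $w(P\setminus B)$ are both at most $1/(8g)$.
By Markov's inequality, with conditional probability at least $1/2$ we have both $\delta_B\le1/(2g)$ and $w(P\setminus B)\le1$.
Hence, with probability at least $q/2$, we have $\delta_B^\eta\le1/2$ and $w(P)\le r+1$.
The random variable
\begin{equation*}
\mathbf 1[w(P)\le r+1]\sum_B|U_B|^\eta(1-\delta_B^\eta)
\end{equation*}
therefore has expectation at least $q\Phi/4$.
Any value of $P$ for which it is at least $q\Phi/4$ is as required.
\end{IEEEproof}

The algorithm has two phases.
Phase~1 finds all items that belong to defectives, and Phase~2 finds the remaining defectives among these items.
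Both run the procedure in Fig.~\ref{fig:algorithm}.

\begin{figure*}[!t]
\noindent\rule{\textwidth}{0.4pt}\par
\smallskip
\noindent\textbf{Input:} a phase number $p\in\{1,2\}$, a nonempty set $V$ containing all defectives, a family $G\subseteq\cD$, and real numbers $g,s\ge1$.
The quantities $q_p$ and $\cX(G)$ are those of Lemma~\ref{lem:cover} with $m=gh$.\par
\noindent\textbf{Initialization:} let $U$ consist of all pairs $(B,S)$ such that $B\subseteq V$ is an admissible complex, $S\subseteq V$, and $|S|\le rh$.
\begin{enumerate}
\item Delete from $U$ all pairs whose complex $B$ is not $G$-free. If $p=1$, also delete those with $B\subseteq\bigcup G$. If $U=\emptyset$, return $G$.
\item If $p=2$ and some $B\in\cX(G)$ has $U_B\ne\emptyset$, inspect one such $B$, add the defectives it contains to $G$, delete all pairs with complex $B$, and go to Step~1.
\item Compute $w$ from $U$. Choose a pool $P$ as in Lemma~\ref{lem:greedy} with $q=q_p$, and test it.
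\item If $P$ is negative, delete the pairs isolated by $P$, and go to Step~1.
\item If $P$ is positive, search it by Lemma~\ref{lem:search}. If a defective is returned, add it to $G$. If a set $F$ is returned, delete the pairs isolated by $P$ and the pairs with $S\cap F=\emptyset$. Go to Step~1.
\end{enumerate}
\noindent\rule{\textwidth}{0.4pt}
\caption{One phase of the deterministic adaptive algorithm.}
\label{fig:algorithm}
\end{figure*}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
We first analyze one phase, with $N\coloneqq|V|$.
We always have $G\subseteq\cD$.
After Steps~1 and~2, Lemma~\ref{lem:cover}(a) or (b) applies to every $B$ with $U_B\ne\emptyset$, so the pool in Step~3 exists.
This pool is $G$-free, so a defective found in it is new.
Every complete pass enlarges $G$ or shrinks $U$, and hence the phase terminates.

\emph{Correctness.}
Put $S^*\coloneqq V\cap\bigcup\cH$.
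Call a defective $B$ \emph{open} if $B\not\subseteq\bigcup G$ in Phase~1, and if $B\notin G$ in Phase~2.
We claim that $(B,S^*)\in U$ as long as $B$ is open.

An open defective is $G$-free, so Step~1 does not delete this pair.
Step~2 deletes it only after adding $B$ to $G$.
If $P$ isolates $(B,S^*)$, then any inhibitor inside $P$ would lie in $P\cap S^*\subseteq B$, which is impossible.
Such a pool is therefore positive, and its search returns a defective.
Finally, any set $F$ returned by a search meets $S^*$.
This proves the claim, so no defective is open at the end of the phase.

\emph{The number of tests in a phase.}
Step~2 inspects each complex at most once.
By Lemma~\ref{lem:cover}(c), it uses $O(\lambda^rs^{k-1})$ tests in Phase~2, and it uses none in Phase~1.
Among the passes that reach Step~3, at most $d$ find a defective and at most one empties $U$.
These passes use $O(d\log(2N))$ tests.

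In any other pass reaching Step~3, let $\Delta$ be the decrease of $\log\Phi$ in Steps~4 and~5.
Lemma~\ref{lem:greedy} gives $\Delta\ge q_p/4$.
Suppose that the pass includes a search that returns $F$ after $j$ rounds, and let $\beta_B$ be the fraction of $U_B$ that survives.
All surviving pairs have $S\cap F\ne\emptyset$, so their total $\pi$-probability is at most $w(F)$.
By Jensen's inequality,
\begin{equation*}
2^{-\Delta}=\sum_B\frac{|U_B|^\eta}\Phi\beta_B^\eta
\le\left(\sum_B\frac{|U_B|^\eta}\Phi\beta_B\right)^{\!\eta}\le w(F)^\eta.
\end{equation*}
Lemma~\ref{lem:search} now gives $j\le\Delta/\eta+O(1)$.
Since $1/\eta\le2g\le2/q_p$, the pass uses $O(\Delta/q_p)$ tests, whether or not it includes a search.

Initially, $\log\Phi=O((1+\eta h)\log(2N))$.
The potential never increases, and $\Phi\ge1$ while $U\ne\emptyset$.
Thus, apart from Step~2, the number of tests in the phase is
\begin{equation}
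\label{eq:phase}
O\left(\left(d+\frac1{q_p}\left(1+\frac h{\log(2g)}\right)\right)\log(2N)\right).
\end{equation}

\emph{Choice of parameters.}
Run Phase~1 with $V=[n]$, $G=\emptyset$, and $g=s=1$.
Then $m=h$, $\lambda=\max\{h,d^{1/k}\}$, and $h^2\lambda^{r-1}\le L$.
By~\eqref{eq:phase}, this phase uses $O((d+L)\log n)$ tests.
Afterwards, every defective is contained in $\bigcup G$.
If $G$ is empty, we are done.
Otherwise, run Phase~2 with this $G$ and $V=\bigcup G$, so that $N\le rd$.
It returns $\cD$.

For the first bound, take $g=1$ and $s=(h\log(2d))^{1/k}$ in Phase~2.
The number of tests in this phase is
\begin{align*}
&O\left((d+L)\log(2d)+\frac{\lambda^rh\log(2d)}s+\lambda^rs^{k-1}\right)\\
&\quad=O\left((d+L)\log n+\lambda^r(h\log(2d))^{1-1/k}\right).
\end{align*}
The last term is $M(\log(2d))^{1-1/k}$ if $\lambda=d^{1/k}$, and it is $O(L\log n)$ if $\lambda=h$.

For the second bound, take instead $s=h^{1/k}$ and $g=d^{1/k}h^{-1-1/k}$.
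The assumption $d\ge h^{k+1+\varepsilon}$ gives
\begin{equation*}
g\ge d^{\varepsilon/(k(k+1+\varepsilon))}\ge1,
\end{equation*}
so $\log(2d)=O(\log(2g))$ with a constant depending on $r$ and $\varepsilon$.
Now $m=d^{1/k}/s$ and $\lambda=d^{1/k}$, and hence $1/q_2=O(d^{r/k}/s)$.
By~\eqref{eq:phase}, the number of tests in Phase~2 is
\begin{equation*}
O\left(d\log n+\frac{d^{r/k}}s(h+\log(2d))+d^{r/k}s^{k-1}\right).
\end{equation*}
Since $h\ge\log d$, this is $O(d\log n+M)$.
\end{IEEEproof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} agree up to a factor $O(\log(2dh))$.
Since $d\le M$, comparing $M$ with the two terms of $L$ gives~\eqref{eq:regimes}.
Two limiting regimes give sharper statements.

\begin{cor}
\label{cor:main}
The following hold in both cases.
\begin{enumerate}
\item For fixed $d,h\ge1$ and all sufficiently large $n$, the ratio $\tad(n,d,h)/\log n$ is $\Omega(d+L/\log(2h))$ and $O(d+L)$.
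\item Let $d=\lceil h^\alpha\rceil$ and $n=\lceil h^\beta\rceil$ for fixed $\beta>\alpha>k+1$. As $h\to\infty$,
\begin{equation*}
\tad(n,d,h)=\Theta\bigl(d^{r/k}h^{1-1/k}\bigr),
\end{equation*}
with constants depending on $r$, $\alpha$, and $\beta$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
In the first regime, the terms involving $M$ do not depend on $n$.
In the second, the additional assumptions of Theorem~\ref{thm:upper} hold for large $h$, and $(d+L)\log n=o(M)$.
\end{IEEEproof}

Together with~\eqref{eq:nonadaptive}, the first part answers the questions of Section~\ref{sec:model} for large $n$.
If $d=O(h)$, then no adaptive algorithm improves on the matrices of~\cite{MF26} by more than a factor $O(\log(2h))$.
If $d\ge h$, then $d+L=O(d^rh)$, so adaptivity improves on every inclusively disjunct matrix by a factor $\Omega(d/(h\log(2d)))$, and often by much more.
At $d=h^k$, for instance, the coefficient of $\log n$ falls from about $h^{k(r+1)}$ to $O(h^{r+1})$.

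\section{Concluding remarks}
\label{sec:remarks}
For fixed $r\ge2$ and $n\ge c_0(d+h^2)$, we have determined the deterministic adaptive cost of the general inhibitor complex model up to a factor $O(\log(2dh))$.
Defectives and inhibitors play different roles in this cost, and their contributions do not simply add.
Even one inhibitor matters.
In the mixed case with $r\ge4$ and $n\to\infty$, it raises the coefficient of $\log n$ from $rd$~\cite{DVPS16} to $\Theta(d^{(r-1)/2})$.

The factor $\log(2h)$ between our bounds comes from Lemma~\ref{lem:cff} and reflects the long-standing gap for ordinary disjunct matrices.
We do not know whether the factor $(\log(2d))^{1-1/k}$ in Theorem~\ref{thm:upper} can be removed for all parameters.

We have counted only tests.
Our algorithm stores up to $n^{O(h)}$ hypotheses, selects pools by exhaustive search, is fully sequential, and assumes that there are no testing errors besides masking.
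Inclusively disjunct matrices, in contrast, need one stage, decode quickly, and tolerate errors.
It would be useful to know how many of these advantages can be kept with a number of tests close to~\eqref{eq:regimes}.

\end{document}
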